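\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Sn}{\mathbb{S}^{n}}
\newcommand{\Snm}{\mathbb{S}^{n,m}_{+}}
\newcommand{\Enm}{\mathcal{E}_{n,m}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\zlp}{z_{\mathrm{LP}}}
\newcommand{\zsdp}{z_{\mathrm{SDP}}}
\newcommand{\GC}{\mathrm{GC}}

\title{A sine law for the gap closed by sparse and spectral-gauge cuts\\ in unit-diagonal semidefinite programs}
\author{Claude}
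\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how much of the gap between the linear and semidefinite bounds is closed by a matrix that is still far from positive semidefinite. We consider programs whose only side constraints fix a unit diagonal and whose relative gap is bounded below. If a matrix satisfies all eigenvalue cuts supported on $m$ coordinates and has at most $m^a$ negative eigenvalues, with $a>1$, then it closes at least a fraction $\sin(\pi/(1+a))-o(1)$ of the gap as $m\to\infty$, uniformly in the dimension and the objective. We construct matrices showing that this function is optimal for every $a$. For objectives with balanced rows, we also determine the exact guarantee given by the violation of the nuclear cut. This guarantee is valid for every symmetric gauge, no gauge improves it by $0.06$ or more, and the eigenvalue gauge improves it strictly at large violations. As a special case, the cuts supported on $\sqrt n$ of the $n$ coordinates close at least a fraction $\sqrt3/2-o(1)$ of the gap.
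\end{abstract}

\section{Introduction}\label{sec:intro}
This paper concerns the semidefinite program (SDP)
\begin{equation}\label{eq:sdp}
\begin{aligned}
\zsdp:=\min_{X\in\Sn}\quad & \ip{C}{X}\\
\text{s.t.}\quad & X_{ii}=1\quad\forall i\in[n],\\
& X\succeq0,
\end{aligned}
\end{equation}
where $C\in\Sn$ is nonzero and has zero diagonal. It is the standard relaxation of max-cut and of binary quadratic programming~\cite{gw}. Replacing the positive semidefinite (PSD) constraint by $|X_{ij}|\le1$ gives the linear bound $\zlp=-\|C\|_1$, where $\|C\|_1:=\sum_{i,j}|C_{ij}|$.

Cutting-plane methods~\cite{kelley} move from $\zlp$ toward $\zsdp$ by adding inequalities $\ip{S}{X}\ge0$ with $S\succeq0$. Their progress at an iterate $X$ is commonly reported through the \emph{gap closed}~\cite{dklm,sds},
\[
\GC(X):=\frac{\ip{C}{X}-\zlp}{\Gamma},\qquad \Gamma:=\zsdp-\zlp .
\]
Sasaki, Demassey, and Sessa~\cite{sds} organize these methods around two choices. The first is a symmetric gauge $\phi$ that normalizes the spectrum of $S$. The choices $\ell_1$, $\ell_2$, and $\ell_\infty$ give eigenvalue cuts, Frobenius cuts, and the nuclear cuts of~\cite{bcw}. The second is an initial relaxation, which may be taken in the dual factor-width hierarchy
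\[
\Snm:=\{X\in\Sn:\ X_I\succeq0\ \ \forall I\subseteq[n],\ |I|\le m\}.
\]
This cone is the closure of the sparse eigenvalue cuts of~\cite{qbm,dklm}. The convergence analysis of~\cite{sds} bounds the number of iterations needed to make the violation small. In many of the experiments there, the method is stopped well before that point, and the analysis does not say how good the bound is then.

Geometric results on $\Snm$ do not settle this question. Blekherman, Dey, Molinaro, and Sun~\cite{bdms} name the comparison of objective values as the goal, and study the Frobenius distance to the PSD cone in its place. For a unit-diagonal $X\in\Snm$, the violation $v=-\lambda_{\min}(X)$ can be as large as $(n-m)/(m-1)$~\cite{bdss}. Shifting the diagonal gives $\ip{C}{X}\ge(1+v)\zsdp$, which is no better than the linear bound once $1+v\ge\zlp/\zsdp$.

Objective values have been studied for the related Sherali--Adams hierarchy. Charikar, Makarychev, and Makarychev~\cite{cmm} construct max-cut instances on which $n^\theta$ rounds barely improve the linear bound when $\theta$ is small. O'Donnell and Schramm~\cite{os} show that local PSD constraints certify good bounds on graphs of small spectral radius. Hopkins, Schramm, and Trevisan~\cite{hst} obtain an approximation ratio above $1/2$ on all graphs for every $\theta>0$. Both positive results propagate correlations along random walks, and they are the closest precedents for our argument.

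\paragraph{Our contributions}
We show that sparse cuts and a very loose spectral tolerance together force a constant fraction of the gap to be closed, and we find this fraction. In the following summary, $\omega\in(0,1)$ is fixed, the relative gap $\Gamma/\|C\|_1$ is bounded below, $X\in\Snm$ has unit diagonal, and $m\to\infty$. The dimension $n$ is arbitrary.

Our first contribution is the guarantee
\begin{equation}\label{eq:law}
\GC(X)\ \ge\ \sin\frac{\pi\omega}{2}-o(1).
\end{equation}
It holds if $X$ has at most $m^{2/\omega-1}$ negative eigenvalues (Corollary~\ref{cor:rank}). It also holds if the normalized violation of $X$ in any symmetric gauge is at most $m^{1/\omega-1}$, provided that the absolute row sums of $C$ are at most a constant times their average (Corollary~\ref{cor:gauge}). Both quantities are available from the separation oracle. For example, $m^2$, $m^3$, and $m^5$ negative eigenvalues guarantee in the limit $86.6\%$, $70.7\%$, and $50\%$ of the gap.

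Our second contribution is that the sine is the exact worst case, for every $\omega$, both for the number of negative eigenvalues and for the nuclear gauge (Theorem~\ref{thm:sharp}). The extremal matrices are built from random binary codes. They are feasible points of the relaxation, and we do not claim that a particular run of Kelley's method visits them.

We then compare the gauges. None improves~\eqref{eq:law} by $0.06$ or more (Proposition~\ref{prop:tree}). They are nevertheless not equivalent. As $\omega\to0$, the nuclear guarantee has slope $\pi/2$, whereas the eigenvalue guarantee has slope between $2$ and $2.02$ (Proposition~\ref{prop:eig}).

Several ingredients are borrowed. The sampling and pivoting estimates of Section~\ref{sec:notation} use standard arguments. Transferring spectral gaps by complex interpolation is a theme of~\cite{pisier10,naor}. Quotients of the cube by codes appear as counterexamples in~\cite{kn}, and the local rounding in Lemma~\ref{lem:local} adapts an idea of~\cite{cmm}.

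\paragraph{Organization of the paper}
Section~\ref{sec:notation} collects three preliminary lemmas. Section~\ref{sec:law} proves the general inequality, and Section~\ref{sec:inst} applies it to gauges, ranks, and the factor-width hierarchy. Section~\ref{sec:sharp} constructs the worst-case instances. Section~\ref{sec:compare} compares the gauges. The random-code estimate is proved in Appendix~\ref{app:code}.

\section{Notation and preliminaries}\label{sec:notation}
We write $X=X_+-X_-$ for the decomposition of $X\in\Sn$ into its spectral positive and negative parts, and $\lambda_-(X)\in\R^n_+$ for the spectrum of $X_-$. The nuclear norm is $\|X\|_*=\tr X+2\tr X_-$. If $X=P-Q$ with $P,Q\succeq0$, then $\tr X_-\le\tr Q$ and $\operatorname{rank}X_-\le\operatorname{rank}Q$. Throughout, $m\ge2$ and
\[
\Enm:=\{X\in\Snm:\ X_{ii}=1\ \ \forall i\in[n]\}.
\]
The entries of a matrix in $\Enm$ lie in $[-1,1]$.

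For a symmetric gauge $\phi$ with dual $\phi^\circ$, the largest violation of a cut normalized by $\phi$ is $\phi^\circ(\lambda_-(X))$~\cite{sds}. We put all gauges on a common scale by setting
\[
v_\phi(X):=\frac{\phi^\circ(\lambda_-(X))}{\phi^\circ(1,\dots,1)}.
\]
Averaging over permutations gives the first inequality below, and monotonicity of $\phi^\circ$ gives the second:
\begin{equation}\label{eq:order}
v_{\ell_\infty}(X)=\frac{\tr X_-}{n}\ \le\ v_\phi(X)\ \le\ \max\{0,-\lambda_{\min}(X)\}=v_{\ell_1}(X).
\end{equation}

For the objective, let $w_i:=\sum_j|C_{ij}|$ and
\[
L:=\diag(w)+C,\qquad W:=\frac{\diag(w)}{\|C\|_1},\qquad \chi:=\frac{n\max_i w_i}{\|C\|_1}.
\]
Then $\ip{L}{X}=\ip{C}{X}-\zlp$ for every $X$ with unit diagonal. Since the identity is feasible in~\eqref{eq:sdp}, we have $0\le\Gamma\le\|C\|_1$. We assume $\Gamma>0$ whenever $\GC$ appears.

The first lemma is an instance of Maurey's empirical method~\cite{pisier81}.

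\begin{lemma}[Sampling]\label{lem:sample}
If $X\in\Enm$ and $b\in\R^n$, then $b^\top Xb\ge-\|b\|_1^2/(m-1)$.
\end{lemma}
\begin{proof}
Assume $\|b\|_1=1$. Draw $i_1,\dots,i_m$ independently with probabilities $|b_i|$, and let $u=\sum_l\operatorname{sign}(b_{i_l})e_{i_l}$. This vector has at most $m$ nonzero entries, so $0\le\E\,u^\top Xu=m+m(m-1)\,b^\top Xb$.
\end{proof}

The second lemma uses the trace decrement behind correlation rounding~\cite{brs} and randomly pivoted Cholesky factorization~\cite{cetw}.

\begin{lemma}[Pivoting]\label{lem:pivot}
If $Z\in\Snm$, then $\|Z_-\|_F\le\tr Z/\sqrt{m-1}$.
\end{lemma}
\begin{proof}
Let $R\in\mathbb S^{n,l}_+$ be nonzero, with $l\ge2$. A zero diagonal entry of $R$ lies in a zero row. Hence some $i$ has $R_{ii}>0$ and $\|Re_i\|_2^2/R_{ii}\ge\|R\|_F^2/\tr R$. The Schur complement $R'=R-Re_ie_i^\top R/R_{ii}$ belongs to $\mathbb S^{n,l-1}_+$ and satisfies
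\[
R'\preceq R,\qquad \tr R-\tr R'\ge\|R\|_F^2/\tr R .
\]
Apply this step $m-1$ times, starting from $R_0=Z$. If a zero matrix is reached, then $Z\succeq0$. Otherwise $\tr R_{m-1}\ge0$ gives $\sum_{l=0}^{m-2}\|R_l\|_F^2\le(\tr Z)^2$. Each $Z-R_l$ is PSD, and $\|Z_-\|_F$ is the distance from $Z$ to the PSD cone. Thus $\|Z_-\|_F\le\|R_l\|_F$ for every $l$.
\end{proof}

Let $\mathcal H$ be the set of bounded holomorphic functions on the open unit disk that are real on $(-1,1)$, with the supremum norm $\|\cdot\|_\infty$.

\begin{lemma}[Two squares]\label{lem:squares}
If $f\in\mathcal H$ is positive on $(-1,1)$, then $f=g_1^2+g_2^2$ with $g_j\in\mathcal H$ and $\|g_j\|_\infty^2\le\|f\|_\infty$.
\end{lemma}
\begin{proof}
Write $g^*(x):=\overline{g(\bar x)}$. The zeros of $f$ are nonreal and come in conjugate pairs. Let $\mathcal B$ be the Blaschke product of those in the upper half-disk. By Riesz's factorization theorem~\cite[Thm.~17.9]{rudin}, $f/(\mathcal B\mathcal B^*)$ has no zeros and has norm $\|f\|_\infty$. It is positive on $(-1,1)$, so it has a square root $r\in\mathcal H$. With $g=r\mathcal B$ we have $f=gg^*$. Take $g_1=(g+g^*)/2$ and $g_2=(g-g^*)/(2\mathrm i)$.
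\end{proof}

\section{The sine law}\label{sec:law}
This section proves the inequality from which~\eqref{eq:law} follows. Its error term is
\[
\varepsilon_m:=\inf_{0<\eta<1}\bigl(2\eta+1800\,\eta^{-5}m^{-\eta}\bigr).
\]
The choice $\eta=6\ln\ln m/\ln m$ for large $m$ shows that $\varepsilon_m=O(\ln\ln m/\ln m)$.

\begin{theorem}[Sine law]\label{thm:main}
Let $X\in\Enm$ and let $D\ge\|W^{1/2}XW^{1/2}\|_*$. Then
\[
\ip{C}{X}-\zlp\ \ge\ \sin\Bigl(\frac\pi2\cdot\frac{\ln m}{\ln(mD)}\Bigr)\,\Gamma-\varepsilon_m\|C\|_1 .
\]
\end{theorem}

Note that $D\ge1$, because $W^{1/2}XW^{1/2}$ has trace one. The proof combines two estimates for functions of a matrix $M$ derived from the objective. The sparse cuts control $f(M)$ through the size of $f$ on the disk. The nuclear norm controls it through the size of $f$ on a real segment. The sine comes from the conformal geometry of the disk with that segment removed.

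\subsection{A normal form for the objective}
Deleting the indices with $w_i=0$ changes none of the quantities in Theorem~\ref{thm:main}, so we assume $w_i>0$ for all $i$.

\begin{lemma}[Normal form]\label{lem:normal}
Let $0<\eta<1$ and $K:=(1+\eta)/\eta$. There are a diagonal matrix $U\succ0$ of trace one, with $U\preceq KW$, and a matrix $M$ such that
\begin{equation}\label{eq:normal}
K\,U(I-M)=\frac{L+\eta\diag(w)}{\Gamma+\eta\|C\|_1}.
\end{equation}
The absolute row sums of $M$ are at most $1-K^{-2}$, and its eigenvalues lie in $(-1,1-1/K]$.
\end{lemma}
\begin{proof}
Problem~\eqref{eq:sdp} is strictly feasible, so duality gives $y\in\R^n$ with $L\succeq\diag(y)$ and $\sum_iy_i=\Gamma$. The diagonal of this inequality gives $y_i\le w_i$. If $Y$ solves~\eqref{eq:sdp}, complementary slackness gives $(L-\diag(y))Y=0$. Therefore $y_i=w_i+\sum_jC_{ij}Y_{ij}\ge0$.

Let $u:=y+\eta w$, so that $\eta w_i\le u_i\le(1+\eta)w_i$. Define
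\[
U:=\frac{\diag(u)}{\Gamma+\eta\|C\|_1},\qquad H:=\diag(u)^{-1}\bigl(L+\eta\diag(w)\bigr),\qquad M:=I-H/K .
\]
Then $\tr U=1$, $U\preceq KW$, and~\eqref{eq:normal} holds. Since $H_{ii}=(1+\eta)w_i/u_i\in[1,K]$, the $i$th absolute row sum of $M$ is $1-\eta w_i/(Ku_i)\le1-K^{-2}$. Finally, $UH$ is symmetric and $UH\succeq U$. The eigenvalues of $H$ are therefore real and at least $1$.
\end{proof}

For $f\in\mathcal H$, the Taylor series defines $f(M)$, and $Uf(M)$ is symmetric. We set
\[
\Lambda(f):=\ip{Uf(M)}{X},\qquad\text{so that }\Lambda(1)=1 .
\]

\begin{lemma}[Two estimates]\label{lem:two}
Let $X\in\Enm$ and $f\in\mathcal H$.
\begin{enumerate}
\item[(i)] If $f>0$ on $(-1,1)$, then $\Lambda(f)\ge-4K^4\|f\|_\infty/m$.
\item[(ii)] If $D\ge\|W^{1/2}XW^{1/2}\|_*$, then $|\Lambda(f)|\le KD\sup\{|f(x)|:-1<x\le1-1/K\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g\in\mathcal H$. Its Taylor coefficients are bounded by $\|g\|_\infty$, so the rows $b_i$ of $g(M)$ satisfy $\|b_i\|_1\le K^2\|g\|_\infty$. Since $Ug(M)^2=g(M)^\top Ug(M)$, Lemma~\ref{lem:sample} yields
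\[
\Lambda(g^2)=\sum_iU_{ii}\,b_i^\top Xb_i\ge-\frac{K^4\|g\|_\infty^2}{m-1}.
\]
Assertion (i) follows from Lemma~\ref{lem:squares} and $m-1\ge m/2$.

The matrix $\widetilde M=U^{1/2}MU^{-1/2}$ is symmetric, and $\Lambda(f)=\ip{f(\widetilde M)}{U^{1/2}XU^{1/2}}$. As $U$ and $W$ are diagonal with $U\preceq KW$, we have $\|U^{1/2}XU^{1/2}\|_*\le KD$. Duality of the spectral and nuclear norms gives (ii).
\end{proof}

\subsection{An explicit certificate}
We need a function that is very small on the spectrum of $M$, yet large enough to make $\lambda-x$ positive on the whole diameter of the disk.

\begin{lemma}[Certificate]\label{lem: cert}
Let $s,\omega\in(0,1)$ and $T>0$. There are $\lambda\in(0,1)$ with $1-\lambda\ge(1-s)\sin(\pi\omega/2)$ and $h\in\mathcal H$ such that
\[
\|h\|_\infty\le4e^{\omega T},\qquad |h|\le4e^{-(1-\omega)T}\ \text{on }(-1,s],\qquad \lambda-x+h(x)>0\ \text{on }(-1,1).
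\]
\end{lemma}
\begin{proof}
Consider the disk automorphism $u(x)=(x-s)/(1-sx)$ and define
\[
E(x):=\cosh\Bigl(\frac{4T}{\pi}\arctan\sqrt{u(x)}\Bigr),\qquad h:=2e^{-(1-\omega)T}(E+1).
\]
Since $\arctan$ is odd and $\cosh$ is even, $E$ is holomorphic on the disk. The arctangent maps the disk into the strip $|\operatorname{Re}z|<\pi/4$, so $|E|\le e^T$. On $(-1,s]$ the argument of $\cosh$ is imaginary, so $E\in[-1,1]$ there. On $[s,1)$ the function $E$ increases from $1$. This proves both bounds on $h$, and shows that $h\ge0$ on $(-1,1)$.

Let $t:=\tan^2(\pi(1-\omega)/4)$ and $\lambda:=(s+t)/(1+st)$, so that $u(\lambda)=t$. Then $E(\lambda)=\cosh((1-\omega)T)$, and hence $h>1$ on $[\lambda,1)$. This proves the positivity assertion. Finally,
\[
1-\lambda=\frac{(1-s)(1-t)}{1+st}\ge(1-s)\frac{1-t}{1+t}=(1-s)\sin\frac{\pi\omega}{2}. \qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
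Fix $\eta\in(0,1)$ and let $\omega_0:=\ln m/\ln(mD)$. Apply Lemma~\ref{lem: cert} with
\[
s=1-1/K,\qquad \omega=(1-\eta)\omega_0,\qquad e^T=mD .
\]
Then $e^{\omega T}=m^{1-\eta}$ and $De^{-(1-\omega)T}=m^{-\eta}$. The function $f(x)=\lambda-x+h(x)$ satisfies $\|f\|_\infty\le6m^{1-\eta}$. Lemma~\ref{lem:two} gives $\Lambda(f)\ge-24K^4m^{-\eta}$ and $|\Lambda(h)|\le4Km^{-\eta}$. By~\eqref{eq:normal},
\[
\frac{\ip{L}{X}+\eta\|C\|_1}{\Gamma+\eta\|C\|_1}
=K\bigl(1-\lambda+\Lambda(f)-\Lambda(h)\bigr)
\ge\sin\frac{\pi\omega}2-28K^5m^{-\eta}.
\]
By concavity, $\sin(\pi\omega/2)\ge(1-\eta)\sin(\pi\omega_0/2)$. Using $\Gamma\le\|C\|_1$ and $K\le2/\eta$, we obtain
\[
\ip{L}{X}\ge\sin\frac{\pi\omega_0}2\,\Gamma-\bigl(2\eta+1792\,\eta^{-5}m^{-\eta}\bigr)\|C\|_1 .
\]
Optimizing over $\eta$ completes the proof.
\end{proof}

\section{Instantiation}\label{sec:inst}
We now bound $D$ by quantities that the separation oracle of~\cite{sds} computes. The results apply to every iterate of a cutting-plane method for~\eqref{eq:sdp} started from $\Snm$, whichever cuts have been added.

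\subsection{Violation in a symmetric gauge}
\begin{corollary}[Gauge violation]\label{cor:gauge}
For every symmetric gauge $\phi$, Theorem~\ref{thm:main} holds with $D=1+2\chi v_\phi(X)$. It also holds with $D=1+2v_{\ell_1}(X)$.

In particular, fix $\omega\in(0,1)$, $\gamma>0$, and $\chi_0\ge1$. If $\Gamma\ge\gamma\|C\|_1$, $\chi\le\chi_0$, $X\in\Enm$, and $v_\phi(X)\le m^{1/\omega-1}$, then~\eqref{eq:law} holds uniformly as $m\to\infty$. For $\phi=\ell_1$, the condition on $\chi$ is unnecessary.
\end{corollary}
\begin{proof}
The negative part of $W^{1/2}XW^{1/2}$ has trace at most $\tr(WX_-)$. This quantity is at most $\chi v_{\ell_\infty}(X)$, and also at most $v_{\ell_1}(X)$. Conclude with~\eqref{eq:order}.
\end{proof}

\subsection{Rank of the separator and the factor-width hierarchy}
The number of negative eigenvalues of $X$ is the rank of its Frobenius and nuclear separators. It cannot increase under diagonal scaling, so it yields a bound with no condition on $\chi$.

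\begin{corollary}[Negative rank]\label{cor:rank}
If $X\in\Enm$ has at most $k$ negative eigenvalues, where $k\ge m$, then
\[
\GC(X)\ \ge\ \sin\Bigl(\frac{\pi\ln m}{\ln(16mk)}\Bigr)-\varepsilon_m\frac{\|C\|_1}{\Gamma}.
\]
\end{corollary}
\begin{proof}
The matrix $Z=W^{1/2}XW^{1/2}$ lies in $\Snm$, has trace one, and has at most $k$ negative eigenvalues. By Lemma~\ref{lem:pivot}, $\|Z\|_*\le1+2\sqrt{k/(m-1)}\le4\sqrt{k/m}$. Use the last quantity as $D$ in Theorem~\ref{thm:main}.
\end{proof}

Taking $k=n$ gives a guarantee for sparse cuts alone.

\begin{corollary}[Sparse closure]\label{cor:closure}
Fix $\theta\in(0,1)$ and $\gamma>0$, and let $m=\lceil n^\theta\rceil$. Uniformly over objectives with $\Gamma\ge\gamma\|C\|_1$,
\[
\min_{X\in\Enm}\GC(X)\ \ge\ \sin\frac{\pi\theta}{1+\theta}-o(1)\qquad(n\to\infty).
\]
\end{corollary}

\begin{remark}[Entrywise form]
Let $c$ be the sine in Corollary~\ref{cor:rank}. The proof shows that $\ip{C}{X}\ge c\,\zsdp-(1-c+\varepsilon_m)\|C\|_1$ for every $C$ with zero diagonal. By convex separation, there is a PSD matrix $Y$ with unit diagonal such that $|X_{ij}-c\,Y_{ij}|\le1-c+\varepsilon_m$ for all $i,j$.
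\end{remark}

\section{Worst-case instances}\label{sec:sharp}
One family of examples shows that Corollary~\ref{cor:rank} and the nuclear case of Corollary~\ref{cor:gauge} are both asymptotically exact.

\begin{theorem}[Optimality of the sine]\label{thm:sharp}
Let $\omega\in(0,1)$ and $\delta>0$. There is $\gamma>0$ with the following property. For all sufficiently large $m$, there are $n\le\exp(\ln^6m)$, an objective $C\in\Sn$ with $\chi=1$ and $\Gamma\ge\gamma\|C\|_1$, and $X\in\Enm$ such that
\[
\operatorname{rank}X_-\le m^{2/\omega-1},\qquad v_{\ell_\infty}(X)\le m^{1/\omega-1},\qquad \GC(X)\le\sin\frac{\pi\omega}2+\delta .
\]
\end{theorem}

We construct matrices $\Psi_\rho$ whose entries decay like $\rho^{\text{distance}}$. All of them nearly satisfy the sparse cuts. Those with $\rho$ below a threshold are close to PSD matrices, and the threshold almost attains the SDP value. We then extrapolate beyond the threshold by a signed combination of these PSD matrices.

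\subsection{Kernels from a random code}
Throughout this section, $N:=\lceil\ln^6m\rceil$ and $R:=\lceil\ln^2m\rceil$. Given $a_1,\dots,a_N\in\F_2^q$ and signs $\sigma_1,\dots,\sigma_N$, write $a_J=\sum_{l\in J}a_l$ and $\sigma_J=\prod_{l\in J}\sigma_l$ for $J\subseteq[N]$. Assume that
\begin{equation}\label{eq:dist}
a_J\ne0\quad\text{whenever }0<|J|\le4R .
\end{equation}
Each element of $\F_2^q$ then has at most one representation $a_J$ with $|J|\le2R$. For $\rho\in[0,1)$ and $x,y\in\F_2^q$, define
\[
\Psi_\rho(x,y):=\begin{cases}\sigma_J\,\rho^{|J|}&\text{if }x+y=a_J\text{ with }|J|\le R,\\0&\text{otherwise,}\end{cases}
\]
with the convention $0^0=1$.

\begin{lemma}[Local positivity]\label{lem:local}
Under~\eqref{eq:dist}, every principal submatrix of $\Psi_\rho$ of order at most $m$ has smallest eigenvalue at least $-m^3\rho^R$.
\end{lemma}
\begin{proof}
Let $\Omega\subseteq[N]$ contain each index independently with probability $\rho$. Set $\Psi^\Omega(x,y)=\sigma_J$ if $x+y=a_J$ with $J\subseteq\Omega$ and $|J|\le R$, and $\Psi^\Omega(x,y)=0$ otherwise. Then $\E\Psi^\Omega=\Psi_\rho$.

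Fix a set $I$ of at most $m$ points. With probability at least $1-m^2\rho^R$, no two points of $I$ differ by an $a_J$ with $J\subseteq\Omega$ and $R<|J|\le2R$. On this event, suppose that $x,y,z\in I$ and that $\Psi^\Omega(x,y)$ and $\Psi^\Omega(y,z)$ are nonzero, with associated sets $J$ and $J'$. Then $x+z=a_{J\triangle J'}$, which forces $|J\triangle J'|\le R$. Hence $\Psi^\Omega(x,z)=\Psi^\Omega(x,y)\Psi^\Omega(y,z)$. It follows that $\Psi^\Omega_I$ is block diagonal with rank-one PSD blocks. Outside the event, its eigenvalues are at least $-m$.
\end{proof}

\begin{proposition}[Random code]\label{prop:code}
Fix $0<\rho_*<\rho_1<1$ and let $m$ be sufficiently large. For every set $\mathcal P\subseteq[0,\rho_*]$ of at most $R+2$ numbers, there are $q\le N$, vectors $a_l$, and signs $\sigma_l$ that satisfy~\eqref{eq:dist} and the following two conditions.
\begin{enumerate}
\item[(i)] $\sum_l\sigma_l(-1)^{\xi\cdot a_l}\le\rho_1N$ for all $\xi\in\F_2^q$.
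\item[(ii)] For each $\rho\in\mathcal P$, some PSD matrix $Y_\rho$ is entrywise within $\tau:=\rho_*^{R/2}$ of $\Psi_\rho$.
\end{enumerate}
\end{proposition}

The proof is given in Appendix~\ref{app:code}.

\subsection{Extrapolation}
The sine now reappears as the cost of extrapolating in $\rho$.

\begin{lemma}[Extrapolation]\label{lem:extra}
Let $\kappa,D>0$ and $\omega'\in(0,1)$. Set $\rho_*=e^{-\kappa}$ and $\rho_0=e^{-\kappa\sin(\pi\omega'/2)}$. There are a set $\mathcal P\subseteq[0,\rho_*]$ of at most $R+2$ numbers and real weights $\nu_\rho$ with $\sum_{\rho\in\mathcal P}|\nu_\rho|\le D$ such that
\[
\Bigl|\rho_0^d-\sum_{\rho\in\mathcal P}\nu_\rho\rho^d\Bigr|\le D^{-\omega'/(1-\omega')}\qquad(d=0,\dots,R).
\]
\end{lemma}
\begin{proof}
Let $\mathcal K\subseteq\R^{R+1}$ be the convex hull of the vectors $\pm D(\rho^d)_{d\le R}$ with $0\le\rho\le\rho_*$. For $b\in\R^{R+1}$, put $f_b(s)=\sum_db_de^{-\kappa ds}$ and $\mu_b=\sup_{s\ge1}|f_b(s)|$. By duality, the $\ell_\infty$ distance from $(\rho_0^d)_{d\le R}$ to $\mathcal K$ is
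\[
\max_{\|b\|_1\le1}\ \bigl\{f_b\bigl(\sin(\pi\omega'/2)\bigr)-D\mu_b\bigr\}.
\]
The map $z\mapsto\sin(\pi z/2)$ sends the strip $0\le\operatorname{Re}z\le1$ into the closed right half-plane, where $|f_b|\le1$. It sends the line $\operatorname{Re}z=1$ into $[1,\infty)$. The three-lines theorem therefore bounds the expression in braces by $\mu_b^{\omega'}-D\mu_b$. This is positive only if $\mu_b<D^{-1/(1-\omega')}$, so it never exceeds $D^{-\omega'/(1-\omega')}$. Carath\'eodory's theorem gives the bound on $|\mathcal P|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
\emph{Parameters.} Choose $\omega'\in(\omega,1)$ close to $\omega$, then $\kappa>0$ small, and then $\rho_1\in(\rho_*,1)$ close to $\rho_*$, so that
\begin{equation}\label{eq:ratio}
\frac{1-\rho_0}{1-\rho_1}<\sin\frac{\pi\omega}2+\delta .
\end{equation}
Here $\rho_*$ and $\rho_0$ are as in Lemma~\ref{lem:extra}. Fix $\omega''\in(\omega,\omega')$ and let $D:=m^{1/\omega''-1}$. Take $\mathcal P$ and $\nu$ from Lemma~\ref{lem:extra}, apply Proposition~\ref{prop:code}, and set $n=2^q$. Define the PSD matrices
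\[
P:=\sum_{\nu_\rho>0}\nu_\rho Y_\rho,\qquad Q:=\sum_{\nu_\rho<0}|\nu_\rho|Y_\rho .
\]
The diagonal entries of $Q$ are at most $2D$. Moreover, $P-Q$ is entrywise within $D^{-\omega'/(1-\omega')}+D\tau$ of $\Psi_{\rho_0}$. This error is $o(1/m)$, because $\omega''<\omega'$ and $\tau$ decays faster than any power of $m$. By Lemma~\ref{lem:local}, there is $\eta_m\to0$ with $P-Q+\eta_mI\in\Snm$ and $\eta_m\ge0$.

\emph{Reducing the rank of $Q$.} Let $k:=\lfloor m^{2/\omega-1}\rfloor$, and let $G$ be a $k\times n$ matrix with independent $\mathcal N(0,1/k)$ entries. On a fixed subspace of dimension at most $m$, its singular values lie within $\sqrt{m/k}+u$ of $1$, with probability at least $1-2e^{-ku^2/2}$~\cite[Thm.~II.13]{ds}. Take $u=\sqrt{4mN/k}$. A union bound then covers the at most $2^{mN}$ subspaces spanned by $m$ columns of $Q^{1/2}$. Rescaling $Q^{1/2}G^\top GQ^{1/2}$, we obtain a PSD matrix $\widetilde Q$ of rank at most $k$ such that
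\[
(1-\alpha)Q_I\preceq\widetilde Q_I\preceq Q_I\quad\text{whenever }|I|\le m,\qquad \alpha=O\bigl(\sqrt N\,m^{1-1/\omega}\bigr).
\]
The entries of $Q-\widetilde Q$ are at most $2\alpha D$ in absolute value, which is $o(1)$ because $\omega''>\omega$.

Thus $P+\eta_mI-\widetilde Q$ belongs to $\Snm$ and is entrywise within $o(1)$ of $\Psi_{\rho_0}$. Let $X\in\Enm$ be its diagonal rescaling to unit diagonal. The scaling factors are $1+o(1)$, so for large $m$,
\[
\operatorname{rank}X_-\le k,\qquad v_{\ell_\infty}(X)\le3D\le m^{1/\omega-1}.
\]

\emph{The objective.} Let $C(x,x+a_l)=-\sigma_l$ for all $x$ and $l$, with all other entries zero. By~\eqref{eq:dist}, the $a_l$ are distinct and nonzero, so $\chi=1$ and $\|C\|_1=nN$. The eigenvalues of $-C$ are the sums in Proposition~\ref{prop:code}(i). Hence $\zsdp\ge-\rho_1nN$, and we may take $\gamma=1-\rho_1$. On the other hand, $\ip{C}{X}=-(\rho_0+o(1))nN$. The conclusion follows from~\eqref{eq:ratio}.
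\end{proof}

\section{Comparison across gauges}\label{sec:compare}
By~\eqref{eq:order}, a bound on $v_{\ell_1}$ is the strongest of the gauge conditions. We first show that even this condition cannot raise the guarantee by much.

\begin{proposition}[A limit for all gauges]\label{prop:tree}
Fix $\omega\in(0,1)$ and $\delta>0$. For all large $m$, there are an objective with $\chi=1$ and $\Gamma\ge(1-2\sqrt2/3)\|C\|_1$, and $X\in\Enm$, such that $v_\phi(X)\le m^{1/\omega-1}$ for every symmetric gauge $\phi$ and
\begin{equation}\label{eq:tree}
\GC(X)\le\frac{3-2^{\omega/2}-2^{1-\omega/2}}{3-2\sqrt2}+\delta .
\end{equation}
\end{proposition}
\begin{proof}
Take $\omega'\in(\omega,1)$ close to $\omega$, and let $r=2^{-\omega'/2}$ and $\lambda=1/r+2r$. Let $\psi$ be the radial eigenfunction of the infinite cubic tree with eigenvalue $\lambda$ and $\psi(0)=1$. It is a combination of $r^d$ and $(2r)^{-d}$, so $\psi(d)=O(r^d)$, and $\psi(1)=\lambda/3$. Since $\lambda\in[-3,3]$, the kernel $\psi(\operatorname{dist}(x,y))$ is PSD on the tree~\cite[Ch.~II]{ftn}.

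Let $R$ now be the least integer with $r^R\le1/(m\ln m)$. Take a bipartite cubic graph of girth larger than $4mR$. By~\cite{mss}, it has a signed adjacency matrix $A$ with $\|A\|_2\le2\sqrt2$. For $d\le R$, let $A_d(x,y)$ be the sign of the shortest path from $x$ to $y$ if their distance is $d$, and zero otherwise. The relations $A_2=A^2-3I$ and $A_{d+1}=AA_d-2A_{d-1}$ for $d\ge2$ give $\|A_d\|_2=O((d+1)2^{d/2})$. Hence $X'=\sum_{d\le R}\psi(d)A_d$ satisfies
\[
\|X'\|_2=O\bigl(R(\sqrt2\,r)^R\bigr)=m^{1/\omega'-1+o(1)}.
\]

Given at most $m$ vertices, link those at distance at most $R$. Each connected class lies in a ball of radius $mR$, which is an isometrically embedded tree. After switching signs, the corresponding block of $X'$ is entrywise within $O(r^R)$ of a PSD matrix. Adding $O(1/\ln m)$ to the diagonal and normalizing therefore gives $X\in\Enm$, with $\|X\|_2\le m^{1/\omega-1}$ for large $m$. For $C=-A$, we have $\zlp=-3n$, $\zsdp\ge-2\sqrt2\,n$, and $\ip{C}{X}=-(\lambda+o(1))n$.
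\end{proof}

The fraction in~\eqref{eq:tree} exceeds $\sin(\pi\omega/2)$ by less than $0.06$. The difference peaks at about $0.0585$, near $\omega=0.3$. The slope of the fraction at $\omega=0$ is $\ln2/(6-4\sqrt2)<2.02$. The next result shows that the eigenvalue gauge nearly attains this slope.

\begin{proposition}[The eigenvalue gauge]\label{prop:eig}
Fix $\omega\in(0,1)$ and $\gamma>0$. If $\Gamma\ge\gamma\|C\|_1$, $X\in\Enm$, and $v_{\ell_1}(X)\le m^{1/\omega-1}$, then, uniformly as $m\to\infty$,
\[
\GC(X)\ge\frac{2\omega}{(1+\sqrt\omega)^2}-o(1).
\]
For $\omega\le0.01$, the limiting guarantee is strictly larger than $\sin(\pi\omega/2)$.
\end{proposition}
\begin{proof}
Fix $\eta\in(0,1)$ and $0<c<2\omega/(1+\sqrt\omega)^2$. We use the notation of Lemma~\ref{lem:normal} and its proof, so that $H=K(I-M)$. Define $T$ by $e^{2Tc}=m/\ln m$, and let $B:=e^{-TH}$ and $S:=U(H-I)\succeq0$.

The function $z-c+(1-z)e^{-2T(z-c)}$ is positive for all real $z$. After the substitution $z=K(1-x)$, it belongs to $\mathcal H$ and has norm $O(m/\ln m)$. Lemma~\ref{lem:two}(i) gives
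\begin{equation}\label{eq:heat}
\ip{UH}{X}\ge c-o(1)+\frac{m}{\ln m}\ip{B^\top SB}{X}.
\end{equation}

We bound the last term with the Stroock--Varopoulos inequality~\cite{var}. Let $p=1+\sqrt\omega$ and write $a^{\{s\}}=\operatorname{sign}(a)|a|^s$. For real $a,b$, it states that
\[
(a-b)\bigl(a^{\{p-1\}}-b^{\{p-1\}}\bigr)\ge\tfrac{4(p-1)}{p^2}\bigl(a^{\{p/2\}}-b^{\{p/2\}}\bigr)^2 .
\]
The matrix $UH$ is a nonnegative combination of matrices $e_ie_i^\top$ and $(e_i\pm e_j)(e_i\pm e_j)^\top$, and $UH\succeq U$. It follows that $(f^{\{p-1\}})^\top UHf\ge\frac{4(p-1)}{p^2}\sum_iU_{ii}|f_i|^p$ for all $f\in\R^n$. Differentiating along each column of $e^{-tH}$ yields
\[
\sum_{i,j}U_{ii}|B_{ij}|^p\le e^{-4(p-1)T/p}.
\]

Write $B=B'+B''$, where $B'$ keeps the entries larger than $m^{-1/\omega}$ in absolute value. By the choice of $c$ and $p$,
\[
\sum_{i,j}U_{ii}|B'_{ij}|\le m^{(p-1)(1/\omega-2/(pc))+o(1)}=o(1/m).
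\]
The rows of $B$ have $\ell_1$ norm at most $1$, and $\sum_j|S_{ij}|\le2KU_{ii}$. Replacing $B$ by $B''$ therefore changes $\ip{B^\top SB}{X}$ by $o(1/m)$. The PSD matrix $B''^\top SB''$ has trace at most $2Km^{-1/\omega}$, so its inner product with $X$ is at least $-2K/m$. Thus~\eqref{eq:heat} gives $\ip{UH}{X}\ge c-o(1)$. By~\eqref{eq:normal}, $\GC(X)\ge c-\eta/\gamma-o(1)$. Since $c$ and $\eta$ were arbitrary, the bound follows. For $\omega\le0.01$, we have $2\omega/(1+\sqrt\omega)^2\ge2\omega/1.21>\pi\omega/2$.
\end{proof}

\section{Conclusions and future work}
For unit-diagonal SDPs with relative gap bounded below, we determined the exact asymptotic fraction of the gap that is guaranteed by the $m$-sparse cuts together with a bound on the number of negative eigenvalues. For objectives with balanced rows, the same sine law is exact for the nuclear violation and is within $0.06$ of the best possible guarantee for every other gauge.

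Several questions remain open here. We have not found the exact laws for the eigenvalue and Frobenius gauges. The instances of Theorem~\ref{thm:sharp} have dimension quasi-polynomial in $m$, so they do not show that Corollary~\ref{cor:closure}, where $n$ is polynomial in $m$, is optimal. The error $\varepsilon_m$ decays slowly, and our bounds give no numerical guarantee at the support sizes used in current codes. Finally, additional side constraints such as the McCormick inequalities change both ends of the gap and require a separate analysis.

\appendix
\section{Proof of Proposition~\ref{prop:code}}\label{app:code}
Let $t:=2\lceil\ln m\rceil$. Note that $t^2$, $tR$, and $R\ln N$ are all $o(N)$. The implied constants below depend only on $\rho_*$ and $\rho_1$.

\paragraph{The code}
The function $h(\rho)=\frac{1+\rho}2\log_2(1+\rho)+\frac{1-\rho}2\log_2(1-\rho)$ increases from $0$ to $1$ on $[0,1]$. Choose $\epsilon>0$ with $h(\rho_*)+3\epsilon<h(\rho_1)$, and set $q=\lceil(h(\rho_*)+2\epsilon)N\rceil\le N$. Draw all $a_l$ and $\sigma_l$ independently and uniformly. For $\xi\in\F_2^q$, let
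\[
c(\xi):=\bigl(\sigma_l(-1)^{\xi\cdot a_l}\bigr)_{l\in[N]}\in\{\pm1\}^N .
\]
Call $(1,\xi)\in\F_2^{q+1}$ the \emph{lift} of $\xi$. Words with linearly independent lifts are independent and uniform. A linear relation among lifts gives the corresponding entrywise product relation among words.

Condition~\eqref{eq:dist} fails with probability at most $(N+1)^{4R}2^{-q}$. By the Chernoff bound, condition (i) fails with probability at most $2^{q-h(\rho_1)N}$. Both probabilities are $e^{-\Omega(N)}$. It remains to show that, for each fixed $\rho\in[0,\rho_*]$, condition (ii) fails with probability $o(1/R)$, uniformly in $\rho$.

\paragraph{The PSD matrix}
For a small constant $\zeta>0$, define on $\{\pm1\}^N$
\[
F(c):=\prod_l(1+\rho c_l)\cdot\mathbf 1\Bigl\{\sum_lc_l\le(\rho+\zeta)N\Bigr\}.
\]
We have $\log_2F\le\bigl(h(\rho_*)+\frac\zeta2\log_2\frac{1+\rho_*}{1-\rho_*}\bigr)N$, so we can fix $\zeta$ such that $0\le F\le2^{q-\epsilon N}$. Let $\widehat F(J)=\E\bigl[F(c)\prod_{l\in J}c_l\bigr]$ for uniform $c$. Hoeffding's inequality for the product measure with mean $\rho$ gives
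\begin{equation}\label{eq:fourier}
\E F\le1,\qquad |\widehat F(J)-\rho^{|J|}|\le\beta:=e^{-\zeta^2N/2}\quad\forall J\subseteq[N].
\end{equation}
Set
\[
y(z):=2^{-q}\sum_\xi F(c(\xi))(-1)^{\xi\cdot z},\qquad Y_\rho(x,x'):=y(x+x').
\]
The matrix $Y_\rho$ is PSD because $F\ge0$. Call $z$ \emph{near} if $z=a_J$ for some $|J|\le R$, and \emph{far} otherwise.

\paragraph{Near entries}
We have $\sigma_Jy(a_J)=2^{-q}\sum_\xi F(c(\xi))\prod_{l\in J}c_l(\xi)$. Its mean is $\widehat F(J)$. By pairwise independence, its variance is at most $2^{-q}\E F^2\le2^{-\epsilon N}$. Let $\mathcal G$ be the event that~\eqref{eq:dist} holds and that
\[
|\sigma_Jy(a_J)-\widehat F(J)|\le2^{-\epsilon N/3}\qquad\text{for all }|J|\le R .
\]
Chebyshev's inequality gives $\Pr(\mathcal G)=1-e^{-\Omega(N)}$. On $\mathcal G$, all near entries have the accuracy required in (ii).

\paragraph{A moment estimate}
We claim that
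\begin{equation}\label{eq:moment}
\E\sum_zy(z)^t=2^{q-qt}\sum_{\xi_1+\dots+\xi_t=0}\E\prod_{i=1}^tF(c(\xi_i))\ \le\ \sum_J\widehat F(J)^t+e^{-\Omega(N)}.
\end{equation}
The equality is orthogonality of characters. Since $t$ is even, the lifts in each tuple sum to zero. Let their rank be $t-j$, where $j\ge1$.

If $j=1$, the total sum is the only relation, and the expectation is $\sum_J\widehat F(J)^t$. There are at most $2^{q(t-1)}$ such tuples, which gives the main term.

For each $j\ge2$, there are at most $2^{t+t^2}2^{q(t-j)}$ tuples: choose the positions of a basis, the expansions of the other lifts, and the basis vectors. Suppose first that $j\ge2/\epsilon$. Bound the $j$ factors outside the basis by $2^{q-\epsilon N}$. The contribution to~\eqref{eq:moment} is then at most $2^{t+t^2+q-\epsilon Nj}\le2^{t+t^2-N}$.

Suppose next that $2\le j<2/\epsilon$. As the lifts sum to zero, every basis vector occurs in at least one of the $j$ expansions. Some expansion therefore has $\ell\ge(t-j)/j\ge\epsilon t/3$ terms. Bound the other $j-1$ factors outside the basis by $2^{q-\epsilon N}$. By~\eqref{eq:fourier}, the expectation of the remaining product is at most
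\[
\sum_J|\widehat F(J)|^{\ell+1}\le2^\ell\bigl[(1+\rho_*^{\ell+1})^N+2^N\beta^{\ell+1}\bigr]\le2^{t+2},
\]
where we used $N\rho_*^{\epsilon t/3}\to0$. The contribution to~\eqref{eq:moment} is at most $2^{t^2+2t+2-\epsilon N(j-1)}$. Summing over $j$ proves the claim.

\paragraph{Far entries}
On $\mathcal G$, the $e^{o(N)}$ points $a_J$ with $|J|\le R$ are distinct, and $y(a_J)^t$ is within $e^{-\Omega(N)}$ of $\widehat F(J)^t$. Every $y(z)^t$ is nonnegative, so we may subtract the near terms from~\eqref{eq:moment}. Using~\eqref{eq:fourier} and $N\le\rho_*^{-t/4}$, we obtain
\begin{align*}
\E\Bigl[\mathbf 1_{\mathcal G}\sum_{z\text{ far}}y(z)^t\Bigr]
&\le\sum_{|J|>R}\widehat F(J)^t+e^{-\Omega(N)}\\
&\le2^t\sum_{d>R}(N\rho_*^t)^d+e^{-\Omega(N)}
\ \le\ 2^t\rho_*^{3tR/4}+e^{-\Omega(N)}.
\end{align*}
By Markov's inequality, the probability that $\mathcal G$ holds and some far $z$ has $|y(z)|>\tau=\rho_*^{R/2}$ is at most $(2\rho_*^{R/4})^t+e^{-\Omega(N)}=o(1/R)$. A union bound over $\rho\in\mathcal P$ completes the proof. \qed

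\end{document}
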